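\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\allowdisplaybreaks
\def\T{\mathsf{T}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\newenvironment{newreferences}
 {\section*{References}
  \begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}
  \setlength{\labelwidth}{0pt}\setlength{\leftmargin}{12pt}
  \setlength{\labelsep}{0pt}}\setlength{\itemindent}{-12pt}}
 {\end{list}}

\title{The Critical Commission for\\ Zero-Sum Games with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A commission on one player's wins turns a zero-sum game into a bimatrix game. Ethier and Lee found that, in one model of \textit{baccara chemin de fer}, the Nash equilibrium nevertheless remains unique for all but a few parameter values. We ask how large a commission a general game can bear. Take any zero-sum matrix game or additive game, perturb its payoffs by independent $N(0,\sigma^2)$ variables, and add a fixed matrix $W$, representing the commission, to the payoffs of player II. Let $\kappa$ be a certain operator seminorm of $W$, and put $c=\kappa/(2\sigma)$.

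If $c<1$, the expected number of Nash equilibria (in behavioral strategies) is at most $(1+c^2)/(1-c^2)$, whatever the size and the payoffs of the game. Uniqueness then fails with probability at most $c^2/(1-c^2)$. The threshold $c=1$ is exact. Large additive $2\times2^n$ games attain the bound on the expectation within a factor of 3, and along a sequence of them with $c<1$ and $c\to1$ the number of equilibria tends to infinity in probability. For every fixed $c$, the expected number of equilibria is at most polynomial in the size of the game. An exact equilibrium is then found in an expected number of pivots polynomial in that size and in the ratio of the payoffs to $\sigma$.
\medskip

\noindent\textbf{Classification}: MSC primary 91A05; secondary 91A60, 60B20, 90C33
\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Baccara chemin de fer} is played in two versions. In the parlor game Banker loses whatever Player wins, so the minimax theorem applies; see Kemeny and Snell (1957), Foster (1964), and Ethier and G\'amez (2013). In the casino game the house keeps a fraction $\alpha$ of each Banker win, and the minimax theorem is lost. Ethier and Lee (2023) proved, with computer assistance, that for $0\le\alpha\le1/10$ the Nash equilibrium of their Model B2 is still unique outside a finite set of parameter values. For the finer Model B3 they found an equilibrium and left uniqueness open. Behind their work lies a general question. How large a commission can a zero-sum game bear before it ceases to have an unambiguous solution that one can compute?

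We study this question for the following games. Each player has finitely many information sets, and at each of them he chooses one of at least two moves. Player I has $m_1$ moves in all, player II has $m_2$, and $m:=m_1+m_2$. The behavioral strategies form products of simplices $X\subset\R^{m_1}$ and $Y\subset\R^{m_2}$, and the payoffs are $x^\T Ay$ and $x^\T By$. Two cases deserve mention:
\begin{itemize}
\item Matrix and bimatrix games. Each player has one information set.
\item Additive games. Each information set has two moves, such as stand and draw. Models B2 and B3 are additive games of sizes $2\times2^{484}$ and $2^5\times2^{484}$.
\end{itemize}
We write $N$ for the number of Nash equilibria in $X\times Y$.

Suppose the game ends in a win, a loss, or a tie. Let $x^\T Ay$ be the probability that Player (player I) wins minus the probability that Banker (player II) wins, and let $x^\T Ty$ be the probability of a tie. Banker's payoff in the casino game is
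\[
-x^\T Ay-\frac\alpha2\,(1-x^\T Ty-x^\T Ay)
=\Big(1-\frac\alpha2\Big)\,x^\T\Big({-A}+\frac{\alpha}{2-\alpha}\,T\Big)y-\frac\alpha2 .
\]
Thus the casino game has the same equilibria as $(A,W-A)$, where
\begin{equation}\label{casino}
W=\frac{\alpha}{2-\alpha}\,T .
\end{equation}
Nothing special can hold for all casino games. Given $\alpha>0$, any bimatrix game $(A',B')$ is equivalent to the one with $A=\varepsilon A'$ and $T_{ij}=\frac12+\varepsilon(2-\alpha)(A'_{ij}+B'_{ij})/\alpha$, for small $\varepsilon>0$.

We therefore perturb the parlor game, as in the smoothed analysis of Spielman and Teng (2004). Call a random matrix \textit{standard} if its entries are independent $N(0,1)$. Throughout the paper,
\begin{equation}\label{model}
A=\bar A+\sigma G,\qquad B=W-A,
\end{equation}
where $\bar A$ and $W$ are arbitrary fixed matrices, $\sigma>0$, and $G$ is standard. The noise is zero sum, so all of the departure from a zero-sum game is in $W$.

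To measure $W$, let $|\xi|_x$ be the Euclidean distance from $\xi$ to the line $\R x$, and define
\begin{equation}\label{kappa}
\kappa:=\sup\frac{|\xi^\T W\eta|}{|\xi|_x\,|\eta|_y},\qquad c:=\frac{\kappa}{2\sigma}.
\end{equation}
The supremum is over faces $F$ of $X$ and $F'$ of $Y$ of equal dimension, points $x\in F$ and $y\in F'$, and nonzero vectors $\xi$ and $\eta$ parallel to $F$ and $F'$. For additive games we will see that $\kappa\le2\|W\|$, where $\|\cdot\|$ is the operator norm.

Our main result is that $E[N]\le(1+c^2)/(1-c^2)$ for $c<1$. The bound involves neither $\bar A$ nor the size of the game. It is sharp within a factor of 3, and no bound independent of the size holds at $c=1$. Thus $\kappa=2\sigma$ is the critical commission. For each fixed $c$, including $c\ge1$, we also obtain polynomial bounds on $E[N]$ and on the expected cost of finding an exact equilibrium. These are statements about the perturbed game~\eqref{model}; they do not decide uniqueness for the particular payoffs of Model B3.

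The closest earlier counts of equilibria concern games that consist of noise alone. McLennan and Berg (2005) proved that $E[N]$ grows exponentially for square games with independent normal payoffs, and Berg and Weigt (1999) treated correlated payoffs by the methods of statistical mechanics. Without noise, there can be exponentially many equilibria even if $A+B$ has rank one (Adsul et al., 2021). Anagnostides and Sandholm (2024) studied algorithms for matrix games of the form~\eqref{model} with $W=0$. For general bimatrix games, finding an equilibrium remains PPAD-hard under randomized reductions after small random perturbations (Chen, Deng, and Teng, 2009; Boodaghians et al., 2020). Attias et al.\ (2025) analyzed a homotopy method for approximate equilibria of general perturbed games.

Section~\ref{sec:lemmas} contains a dimension-free inequality for Gaussian determinants, which is the main new tool, and a formula for $E[N]$. The upper bounds are derived in Section~\ref{sec:general}. In Section~\ref{sec:additive} we prove sharpness, using the additive $2\times2^n$ games to which Foster's algorithm applies. Section~\ref{sec:path} concerns the computation of an equilibrium.

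\section{Two Lemmas for Perturbed Games}\label{sec:lemmas}

The index of an equilibrium is the sign of a product of two determinants. The first lemma says that such a product is mostly positive when the two matrices are close and share their noise.

\begin{lemma}[Gaussian determinants]\label{lem:det}
Let $G$ be a standard $k\times k$ matrix, let $M$ and $V$ be fixed $k\times k$ matrices with $\|V\|\le c$, and put $D_\pm:=\det(M\pm V+G)$.

$({\rm a})$ If $c<1$, then
\[
E|D_+D_-|\le\frac{1+c^2}{1-c^2}\,E[D_+D_-].
\]

$({\rm b})$ If the space $\{\xi:\xi^\T M=\xi^\T V=0\}$ has dimension at least $2c^2$, then
\[
E|D_+D_-|\le e^{2c^2}E[D_+D_-].
\]

$({\rm c})$ In all cases, $E\big[\,|D_+D_-|\,\|(M\pm V+G)^{-1}\|\,\big]\le50k\,E|D_+D_-|$.
\end{lemma}

\begin{remark}
If $k=1$, $M=0$, and $V=c$, then $E[D_+D_-]=1-c^2$. This is the origin of the critical value. Identities like~\eqref{kernel} below are familiar in random matrix theory; compare Fyodorov and Khoruzhenko (2007). The proof of part (c) conditions on all columns but one, as in Sankar, Spielman, and Teng (2006). We also use Pr\'ekopa's (1973) theorem that, if $\psi(t,z)$ is jointly log-concave, then $\int\psi(t,z)\,dt$ is log-concave in $z$.
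\end{remark}

\begin{proof}
Expand $\det(M_1+G)$ as a signed sum of minors of $M_1$ times complementary minors of $G$. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. Hence, by the Cauchy--Binet formula,
\begin{align}\label{kernel}
E[\det(M_1+G)\det(M_2+G)]
&=\sum_{j=0}^k j!\sum_{|I|=|I'|=k-j}\det(M_1)_{I,I'}\det(M_2)_{I,I'}\nonumber\\
&=\int_0^\infty e^{-t}\det(tI+M_1M_2^\T)\,dt.
\end{align}

For part (a) let $r:=0$, and for part (b) let $r$ be the dimension of the space in the statement. After a rotation, the first $r$ rows of $M$ and $V$ vanish. Delete them, keep the names $M$ and $V$ for what remains, and write $M_\pm:=M\pm V$. In~\eqref{kernel} this replaces $e^{-t}$ by $t^re^{-t}$. With $u:=c^2$ and
\[
f(t):=\det\big((t+u)I+M_+M_-^\T\big),
\]
we have
\begin{equation}\label{signed}
E[D_+D_-]=\int_0^\infty t^re^{-t}f(t-u)\,dt.
\end{equation}

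If $S$ is positive semidefinite and $K$ is skew-symmetric, then $\det(S+K)\ge\det S\ge0$. Indeed, for invertible $S$ the matrix $S^{-1/2}KS^{-1/2}$ has purely imaginary eigenvalues, the nonzero ones in conjugate pairs, and the general case follows by continuity. Now the symmetric part of $uI+M_+M_-^\T$ is $MM^\T+uI-VV^\T$, which is positive semidefinite. Applying the inequality to principal submatrices shows that \textit{$f$ has nonnegative coefficients}. It also shows that, for $t\ge0$,
\[
f(t+u)\ge\det\big((t+2u)I+MM^\T-VV^\T\big)\ge\det(tI+MM^\T+VV^\T).
\]

The matrix $MM^\T+VV^\T$ is the average of $M_+M_+^\T$ and $M_-M_-^\T$. By Pr\'ekopa's theorem, $S\mapsto\int_0^\infty t^re^{-t}\det(tI+S)\,dt$ is log-concave on the positive semidefinite cone. Together with~\eqref{kernel}, this gives
\begin{equation}\label{absolute}
E|D_+D_-|\le\big(E[D_+^2]\,E[D_-^2]\big)^{1/2}\le\int_0^\infty t^re^{-t}f(t+u)\,dt.
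\end{equation}
It remains to compare the integrals in~\eqref{signed} and~\eqref{absolute} when $f(t)=t^j$.

(a) We have $\int_0^\infty e^{-t}(t\pm u)^j\,dt=j!\,(s_0\pm s_1)$, where $s_0$ and $s_1$ are the sums of $u^i/i!$ over even and odd $i\le j$. Each odd term is at most $u$ times the preceding even term. So $s_1\le us_0$, and $(s_0+s_1)/(s_0-s_1)\le(1+u)/(1-u)$.

(b) Since $r\ge2u$, the function $t^re^{-t}$ is nondecreasing on $[0,2u]$. Reflection about $u$ shows that $\int_0^{2u}t^re^{-t}(t-u)^j\,dt\ge0$. Moreover,
\[
\int_{2u}^\infty t^re^{-t}(t-u)^j\,dt
=e^{-2u}\int_0^\infty(t+2u)^re^{-t}(t+u)^j\,dt,
\]
and $(t+2u)^r\ge t^r$.

(c) Return to the original $k\times k$ matrices, and let $\nu_i$ be the vector of cofactors of column $i$ of $M+V+G$. Then $|D_+|\,\|(M+V+G)^{-1}\|\le\sum_i|\nu_i|$. Given the other columns, $D_+$ and $D_-$ are normal, and $D_+$ has standard deviation $|\nu_i|$. Every normal variable $\zeta$ satisfies $P(|\zeta|<\frac15E[\zeta^2]^{1/2})\le\frac14$, as one checks separately when the absolute mean is smaller and when it is larger than the standard deviation. Therefore $E|D_+D_-|\ge\frac1{50}E[\,|\nu_i|\,|D_-|\,]$. Sum over $i$. The other sign is symmetric.
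\end{proof}

For the second lemma, take $\sigma=1$ and allow $X$ and $Y$ to be any polyhedra, possibly unbounded, whose affine hulls miss the origin. Let $x_0$ and $y_0$ be the points of these affine hulls nearest the origin. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the linear spaces parallel to them. For $w$ in the affine hull of $X\times Y$, let $\pi(w)=(x,y)$ be the nearest point of $X\times Y$, and define
\[
\Psi(w):=w-\pi(w)-(\Pi Ay,\ \Pi'B^\T x).
\]
The \textit{cell} of a face $F\times F'$ is the closure of the set of $w$ that $\pi$ maps to the relative interior of that face. The cells are convex polyhedra that tile the affine hull. A cell is \textit{square} if $\dim F=\dim F'$. We write $A_{FF'}$ and $B_{FF'}$ for the matrices of the two payoff forms in orthonormal bases of the spaces parallel to $F$ and $F'$.

Finally, put $G_0:=\Pi G\Pi'$ and $q:=(\Pi Gy_0,\,-\Pi'G^\T x_0)$. These are independent, since $\Pi x_0=0$ and $\Pi'y_0=0$. The vector $q$ has a centered normal density $\rho$, with independent coordinates of variances $|y_0|^2$ and $|x_0|^2$. We have $\Psi=\Psi_0-q$, where $\Psi_0$ depends on $G$ only through $G_0$.

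\begin{lemma}[Counting equilibria]\label{lem:count}
$({\rm a})$ The map $\pi$ is a bijection from the zeros of $\Psi$ to the Nash equilibria. On each cell $\Psi$ is affine, with corank at least $|\dim F-\dim F'|$. On a square cell its determinant is
\[
J=\det(A_{FF'})\det(-B_{FF'}),
\]
empty determinants being $1$.

$({\rm b})$ Almost surely, every zero of $\Psi$ is interior to a cell with $J\ne0$. Whenever this holds and $X$ and $Y$ are bounded, the sum $N_{\rm s}$ of $\sgn J$ over the zeros equals $1$.

$({\rm c})$ We have
\[
E[N]=\int E\big[\,|J(w)|\,\rho(\Psi_0(w))\big]\,dw,\qquad
E[N_{\rm s}]=\int E\big[J(w)\,\rho(\Psi_0(w))\big]\,dw.
\]

$({\rm d})$ Fix $w$ interior to a square cell, let $\pi(w)=(x,y)$, and reweight the law of $G_0$ in proportion to $\rho(\Psi_0(w))$. In bases orthonormal for $|\cdot|_x$ and $|\cdot|_y$, the pair $(A_{FF'},-B_{FF'})$ is then distributed as
\[
(M+V+G',\ M-V+G').
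\]
Here $V$ represents $W/2$, so that $\|V\|\le c$; $M$ represents $\bar A-W/2+R$ for a random $R$ of rank at most $2$; and $G'$ is standard and independent of $M$.
\end{lemma}

\begin{remark}
$\Psi$ is the normal map of Robinson (1992), part (b) is a version of Shapley's (1974) index theorem, and part (c) is a Kac--Rice formula (Aza\"is and Wschebor, 2009). Comparing a count of zeros with the signed count is the idea of the Euler characteristic heuristic (Taylor, Takemura, and Adler, 2005). Fyodorov and Khoruzhenko (2016) used the Kac--Rice formula to detect a unique equilibrium of an isotropic random vector field.
\end{remark}

\begin{proof}
(a) The pair $(x,y)$ is an equilibrium if and only if $\Gamma:=(\Pi Ay,\Pi'B^\T x)$ is an outward normal to $X\times Y$ there. Equivalently, $\pi(w)=(x,y)$ for $w=(x,y)+\Gamma$. This gives the bijection. On a cell, $\pi$ is the orthogonal projection onto the affine hull of $F\times F'$. With respect to the directions parallel and normal to that face, the linear part of $\Psi$ is therefore block triangular, with diagonal blocks
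\begin{equation}\label{blocks}
-\begin{pmatrix}0&A_{FF'}\\ B_{FF'}^\T&0\end{pmatrix}\qquad\text{and}\qquad I.
\end{equation}
The remaining assertions follow.

(b) Given $G_0$, the images under $\Psi_0$ of the cell boundaries and of the singular cells are null sets, which $q$ avoids almost surely. If $X$ and $Y$ are bounded, so is $\Psi(w)-w$. Hence $\Psi$ has Brouwer degree 1.

(c) Given $G_0$, a cell $C$ contains a zero with probability $\int_C|J|\,\rho(\Psi_0(w))\,dw$, by change of variables. Sum over the finitely many cells, with or without the factor $\sgn J$, and take expectations.

(d) By Bayes's formula, the reweighted law of $G_0$ is its conditional law given $\Psi(w)=0$. Let $\Pi_x$ and $\Pi_y$ project onto $x^\perp$ and $y^\perp$. The matrices $\Pi_xG\Pi_y$ and $R:=G-\Pi_xG\Pi_y$ are independent, and $R$ has rank at most 2. The normal vector $\Psi(w)$ depends on $G$ only through $Gy=Ry$ and $G^\T x=R^\T x$. So the conditioning affects $R$ alone. Because $|\xi|_x=|\Pi_x\xi|$ and $|\eta|_y=|\Pi_y\eta|$, the matrix of $\Pi_xG\Pi_y$ in the chosen bases is standard. It remains to write $A=(A-W/2)+W/2$ and $-B=(A-W/2)-W/2$.
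\end{proof}

\section{General Games}\label{sec:general}

In this section we bound $E[N]$ for an arbitrary game of the form~\eqref{model}. By scaling we may take $\sigma=1$. For a product of simplices, and for $\xi$ parallel to it,
\begin{equation}\label{geometry}
\frac1m\le|x_0|^2\le|x|^2\le m,\qquad
\frac{|\xi|^2}{|\xi|_x^2}\le\frac{|x|^2}{|x_0|^2}\le m.
\end{equation}
Here we used $\xi\cdot x=\xi\cdot(x-x_0)$. The last bound improves to 2 if every information set has two moves. The same holds for $Y$. There are at most $2^m$ cells, so $N\le2^m$ almost surely.

First let $c<1$. The change of bases in Lemma~\ref{lem:count}(d) multiplies $J(w)$ by a positive nonrandom constant. Conditioning on $M$ and applying Lemma~\ref{lem:det}(a), we find that
\begin{equation}\label{pointwise}
E\big[\,|J(w)|\,\rho(\Psi_0(w))\big]\le\frac{1+c^2}{1-c^2}\,E\big[J(w)\,\rho(\Psi_0(w))\big]
\end{equation}
in every square cell. In the other cells both sides vanish. Integrating, and using $N_{\rm s}=1$, we get $E[N]\le(1+c^2)/(1-c^2)$. Since $N$ is odd, $P(N>1)\le(E[N]-1)/2$.

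Now let $c$ be arbitrary. The expectation on the right side of~\eqref{pointwise} may be negative. We restore positivity by giving each player $r:=\lceil2c^2\rceil+2$ auxiliary variables. We may assume $r\le m$, for otherwise $N\le2^r$. Consider the game on $(X\times\R^r)\times(Y\times\R^r)$ with payoff matrices
\[
\hat A=\begin{pmatrix}A&H_1\\H_2&H_3\end{pmatrix},\qquad
\hat B=\begin{pmatrix}B&-H_1\\-H_2&-H_3\end{pmatrix},
\]
where $H=(H_1,H_2,H_3)$ consists of new independent standard matrices. This is the model~\eqref{model} with $\bar A$ and $W$ bordered by zeros. Hats will refer to this game.

We first show that
\begin{equation}\label{extended}
E[\hat N]\le e^{2c^2}.
\end{equation}
Adding coordinates cannot decrease $|\xi|_x$ or $|\eta|_y$, so $\hat\kappa\le\kappa$. Eliminating the unconstrained variables from $\hat\Psi=0$ leaves the equation $\Psi=0$ for the game $(A-H_1H_3^{-1}H_2,\ B+H_1H_3^{-1}H_2)$ on $X\times Y$. The determinants $\hat J$ are those of that game multiplied by $(\det H_3)^2$. Hence $\hat N_{\rm s}=1$ almost surely. The $r$ auxiliary directions are parallel to every face and annihilate the bordered $\bar A$ and $W$. So in Lemma~\ref{lem:count}(d), $M$ and $V$ have at least $r-2\ge2c^2$ independent common left null vectors. The argument just given, with Lemma~\ref{lem:det}(b) in place of Lemma~\ref{lem:det}(a), proves~\eqref{extended}.

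Next we bound $E[\hat N]$ below in terms of $E[N]$. Write $\hat w=(w,v)$ with $v\in\R^{2r}$, and let $\pi(w)=(x,y)$. Then
\[
\hat\Psi_0(w,v)=(\Psi_0(w),\beta)+\mathcal Hv,\qquad
\beta:=\big({-H_2}(y-y_0),\ H_1^\T(x-x_0)\big),
\]
where $\mathcal H$ is linear and $\|\mathcal H\|^2$ is at most the sum $|H|^2$ of the squared entries of $H$. The density $\hat\rho$ is a product $\rho\otimes\rho'$ of centered normal densities with variances at least $1/m$. Averaging over $v$ and $-v$, and using $\cosh\ge1$, we obtain
\begin{align*}
\int\hat\rho(\hat\Psi_0(w,v))\,dv
&\ge\rho(\Psi_0(w))\,\rho'(\beta)\int e^{-m|H|^2|v|^2/2}\,dv\\
&=\rho(\Psi_0(w))\,\rho'(\beta)\Big(\frac{2\pi}{m|H|^2}\Big)^r.
\end{align*}
If $J(w)\ne0$, Schur complements give $\hat J=J\det(H_3-S)\det(H_3-S')$, with $S$ and $S'$ not depending on $H_3$.

The number $E[\rho'(\beta)]$ is the density of $(-H_2y,H_1^\T x)$ at 0, so it equals $(2\pi|x||y|)^{-r}\ge(2\pi m)^{-r}$. Reweight the law of $H$ by $\rho'(\beta)$. Then $H$ remains centered normal, its covariance does not increase, and $H_3$ remains standard and independent of the rest. Given $G_0$, each of the events
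\begin{gather*}
|H|^2\le4r(m+r),\\
|\det(H_3-S)|\ge(4r)^{-r},\qquad |\det(H_3-S')|\ge(4r)^{-r}
\end{gather*}
has probability at least $3/4$. For the first, use Markov's inequality. For the others, note that each row is within $1/(4r)$ of the span of the preceding rows with probability at most $1/(4r)$. All three events occur with probability at least $1/4$, so Lemma~\ref{lem:count}(c) yields
\[
E[\hat N]\ge\tfrac14\,[64m^2r^3(m+r)]^{-r}E[N].
\]
Since $r\le m$ and $m\ge4$, this and~\eqref{extended} give $E[N]\le4e^{2c^2}(128m^6)^r\le m^{11r}$. As $r\le2c^2+3$, we arrive at our first theorem.

\begin{theorem}\label{thm:upper}
Consider the game~\eqref{model} on any two products of simplices, with $\bar A$ and $W$ arbitrary and $c$ as in~\eqref{kappa}.

$({\rm a})$ If $c<1$, then
\[
E[N]\le\frac{1+c^2}{1-c^2}\qquad\text{and}\qquad P(N>1)\le\frac{c^2}{1-c^2}.
\]

$({\rm b})$ For every $c$, we have $E[N]\le m^{33(1+c^2)}$.
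\end{theorem}

We now express $c$ in terms of the commission. For additive games, \eqref{geometry} with the improved constant gives $\kappa\le2\|W\|$. For a general game, let $k:=\min(\dim X,\dim Y)$. A vector $\xi$ in~\eqref{kappa} vanishes except at the information sets where $F$ allows two or more moves, and there $F$ allows at most $2k$ moves in all. Write $\Pi_x\xi=\xi-\lambda x$. At each information set the entries of this vector sum to $-\lambda$, so the $\ell^1$ norm of $\xi$ there is at most twice that of $\Pi_x\xi$. Thus $\|\xi\|_1\le2\sqrt{2k}\,|\xi|_x$, and likewise for $\eta$. Adding a constant to the entries of $W$ does not change $\xi^\T W\eta$. Hence, for the casino game~\eqref{casino} with the entries of $T$ in an interval of length $\delta$,
\begin{equation}\label{alpha}
c\le\frac{\alpha}{2-\alpha}\cdot\frac{2k\delta}{\sigma};\qquad
\text{for additive games also}\quad c\le\frac{\alpha}{2-\alpha}\cdot\frac{\|T\|}{\sigma}.
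\end{equation}
For games of the shapes of Models B2 and B3, $k=1$ and $k=5$. The number of Banker's decisions plays no role in the first bound.

\begin{remark}
The factor $k$ in~\eqref{alpha} is of the right order for uniqueness. Take an $n\times n$ game with $n$ even, and let $s$ have $n/2$ entries $1$ and $n/2$ entries $-1$. Put $W=\omega ss^\T$ with $\omega>0$, and $\bar A=W/2+\lambda Q$, where $Q$ projects onto $\{\mathbf1,s\}^\perp$. As $\lambda\to\infty$ with $G$ fixed, the solution of the indifference equations tends to that of the $2\times2$ game in which each player picks one half of his moves and mixes uniformly on it. That game has mean payoffs $\pm\omega/2$, common to both players, and noise of standard deviation $2\sigma/n$. If $n\omega/\sigma$ is large, it is a coordination game with probability near 1. For large $\lambda$ the full game then has a completely mixed equilibrium with $J\sim-\lambda^{2n-4}(s^\T As)(s^\T Bs)/n^2<0$, and so $N\ge3$.
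\end{remark}

\section{Additive $2\times2^n$ Games}\label{sec:additive}

In this section we show that the pole in Theorem~\ref{thm:upper}(a) is really there. Player has two moves $i\in\{0,1\}$. Banker has $n$ information sets $l$, at each of which he stands ($v=0$) or draws ($v=1$). Let $0<\gamma<1$ and $\sigma=1/\sqrt2$, and put
\[
\bar A_{i,(l,v)}:=i\,(\mu+\gamma v),\qquad W_{i,(l,v)}:=2\gamma\,iv,
\]
with $\mu$ to be chosen. In~\eqref{kappa} the faces are edges. We may take $\xi=(-1,1)$, and $\eta=(-1,1)$ at a single information set. Then $\xi^\T W\eta=2\gamma$, and the least values of $|\xi|_x^2$ and $|\eta|_y^2$ are $1$ and $2-1/n$. Therefore
\begin{equation}\label{cgamma}
c^2=\frac{\gamma^2}{1-1/(2n)}.
\end{equation}

Define independent $N(0,1)$ variables $U_l$ and $Z_l$ by
\[
U_l:=A_{0,(l,1)}-A_{0,(l,0)},\qquad \gamma+Z_l:=A_{1,(l,1)}-A_{1,(l,0)}.
\]
If Player uses $(1-p,p)$, Banker's gain from drawing at $l$ is
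\[
h_l(p):=-(1-p)U_l+p(\gamma-Z_l).
\]
Let $p(l)$ be the zero of $h_l$. These points are almost surely distinct. Against Banker's best response, Player's gain from move 1 over move 0 is the step function
\[
g(p):=g_0+\sum_{l=1}^n(\gamma+Z_l-U_l)\big(\mathbf1_{\{h_l(p)>0\}}-\tfrac12\big).
\]
Here $g_0:=\frac12\sum_{l,v}(A_{1,(l,v)}-A_{0,(l,v)})$ is normal with variance $n/2$ and is independent of all $U_l$ and $Z_l$. If $g$ changes sign at $p(l)\in(0,1)$, Banker can mix at $l$ so as to make Player indifferent. This is an equilibrium, exactly as in Foster's algorithm (Ethier and Lee, 2023, Lemma~2). So $N$ is at least the number of sign changes of $g$. We choose $\mu$ so that $E[g(p_n)]=0$, where $p_n:=n^{-1/4}$.

Let $\Delta_l$ be the jump of $g$ at $p(l)$. Let $\phi$ be the $N(0,1)$ density, and let $Z$ have that density. Given $Z_l$, we change variables from $U_l$ to $p(l)$. With $u:=p(\gamma-Z)/(1-p)$, this shows that, for $0<p<1$ and test functions $\psi$,
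\begin{multline}\label{jump}
E[\psi(\Delta_l);\,p(l)\in dp]\\
=E\Big[\psi\big((\gamma+Z-u)\sgn(\gamma-Z)\big)\,\frac{|\gamma-Z|}{(1-p)^2}\,\phi(u)\Big]\,dp.
\end{multline}
In particular, as $p\to0$, uniformly in $\gamma$,
\begin{align}
\frac{d}{dp}E[g(p)]&=-n\big[\phi(0)(1-\gamma^2)+O(p)\big],\label{drift}\\
E[\,|\Delta_l|^j;\,p(l)\in dp]&=\big(\phi(0)E[\,|\gamma+Z|^j|\gamma-Z|\,]+O(p)\big)\,dp\label{moments}
\end{align}
for $j=1,2,3$. Thus $g$ resembles a random walk whose drift disappears as $\gamma\to1$.

First fix $\gamma$ and let $n\to\infty$. Let $g^{(l)}$ be $g$ with its $l$th term omitted. Then $g$ changes sign at $p(l)$ if and only if $|g^{(l)}(p(l))|<|\Delta_l|/2$. Put $a:=\phi(0)(1-\gamma^2)$. By~\eqref{drift} and the central limit theorem, $n^{-1/2}g^{(l)}(p_n+sn^{-1/2})$ converges in distribution to $N(-as,\tau^2)$, where $\tau>0$ does not depend on $s$. The densities converge locally uniformly, because of the independent normal summand $n^{-1/2}g_0$. Summing over $l$ and using~\eqref{jump} and Fatou's lemma, we get
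\begin{align}\label{lower}
\liminf_{n\to\infty}E[N]&\ge\phi(0)\,E|Z^2-\gamma^2|\int_{-\infty}^\infty\frac1\tau\,\phi\Big(\frac{as}{\tau}\Big)\,ds\nonumber\\
&=\frac{E|Z^2-\gamma^2|}{1-\gamma^2}.
\end{align}

Next let $\gamma$ depend on $n$ through $1-\gamma^2=n^{-1/8}$. By~\eqref{cgamma}, $c<1$ and $c\to1$. Fix positive integers $\ell$, $K$, and $j$. Consider the interval centered at $p_n$ that consists of $2\lceil Kn^{3/8}\rceil$ blocks of length $n^{-3/4}$. For large $n$ it lies in $(0,2p_n)$. By~\eqref{drift}, the means of $g$ at its ends are $\pm(\phi(0)K+o(1))\sqrt n$, and the variances are at most $2n$. So $g$ has opposite signs at the two ends with probability $1-O(K^{-2})$.

For a block with left end $p'$, consider the process
\[
n^{-1/8}\big[g(p'+sn^{-3/4})-g(p')\big],\qquad0\le s\le1.
\]
It is a sum of $n$ independent terms, whose third absolute moments total $O(n^{-1/8})$ by~\eqref{moments}. By~\eqref{drift}, \eqref{moments}, and Lyapunov's theorem, its finite-dimensional distributions converge to those of Brownian motion with drift $-\phi(0)$ and variance parameter $\phi(0)E[(1+Z)^2|1-Z|]$. This holds along every sequence of blocks.

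Call a level $z$ \textit{bad} for a block if it lies between the values of $g-g_0$ at the ends of the block, but $g-g_0-z$ changes sign fewer than $\ell$ times along the grid that divides the block into $j$ equal parts. The Lebesgue measure of the bad levels is a continuous function of the $j$ increments. It is at most the absolute value of their sum, which is $O(n^{1/8})$ in $L^2$. Its expectation is therefore $(\varepsilon_j+o(1))n^{1/8}$, uniformly over the blocks, where $\varepsilon_j$ is the corresponding Brownian expectation. A Brownian path that hits a given level almost surely crosses it infinitely often immediately afterward. So $\varepsilon_j\to0$ as $j\to\infty$, by Fubini's theorem and dominated convergence.

The variable $g_0$ is independent of $g-g_0$ and has density at most $n^{-1/2}$. Hence $-g_0$ is bad for some block with probability at most $2K\varepsilon_j+o(1)$. If it is bad for none, and $g$ has opposite signs at the ends of the interval, then $N\ge\ell$. Consequently,
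\[
\limsup_{n\to\infty}P(N<\ell)\le O(K^{-2})+2K\varepsilon_j.
\]
Letting $j\to\infty$ and then $K\to\infty$ proves part (b) of the next theorem. Part (a) follows from Theorem~\ref{thm:upper}(a), \eqref{cgamma}, and~\eqref{lower} on letting $\gamma\uparrow c$.

\begin{theorem}\label{thm:sharp}
For $c>0$, let $N^*(c)$ be the supremum of $E[N]$ over all games~\eqref{model} on products of simplices with $\kappa\le2c\sigma$.

$({\rm a})$ If $c<1$ and $Z$ is $N(0,1)$, then
\[
\frac{E|Z^2-c^2|}{1-c^2}\le N^*(c)\le\frac{1+c^2}{1-c^2}.
\]
The lower bound holds even if the supremum is restricted to additive $2\times2^n$ games.

$({\rm b})$ There is a sequence of additive $2\times2^n$ games with $\kappa<2\sigma$ and $\kappa\to2\sigma$ for which $N\to\infty$ in probability.

In particular, $N^*(c)$ is finite if and only if $c<1$.
\end{theorem}

The quantity $E|Z^2-c^2|$ is smallest when $c^2$ is the median of $Z^2$, and there it exceeds $0.85$. So the two bounds in part (a) differ by a factor less than 3. The contrast with the parlor game is complete: if $W$ is replaced by 0, each game in part (b) has a unique equilibrium almost surely, by Theorem~\ref{thm:upper}(a).

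\section{Path Following}\label{sec:path}

Foster's algorithm requires that one player have only two pure strategies. In this section we analyze a method without that restriction. It is the path-following method of Govindan and Wilson (2003), a relative of the algorithm of Lemke and Howson (1964). Take $\sigma=1$ and put $\Lambda:=m+\|\bar A\|+\|W\|$. The constants in the notation $\Lambda^{O(1)}$ are absolute.

Pay each player a bonus $t$ for every information set at which he chooses the first move. Let $e_1$ and $e_2$ be the pure strategies that always do so, and put $e:=(\Pi e_1,\Pi'e_2)$. The bonus adds $te_1y_0^\T/|y_0|^2$ to $A$ and $tx_0e_2^\T/|x_0|^2$ to $B$. The result is a game of the form~\eqref{model} with the same $\kappa$, and with $\Psi$ replaced by $\Psi-te$. Let $N_t$ be its number of equilibria. If $t$ exceeds $t_0:=2m\max(\|A\|,\|B\|)$, the first moves are strictly dominant, so the solutions of $\Psi(w)=te$ with $t>t_0$ form a single ray.

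Since $q$ has a density, almost surely the line $q+\R e$ misses $\Psi_0(D)$ for every cell or face of a cell $D$ such that $\Psi_0(D)+\R e$ has empty interior. The set $\{w:\Psi(w)\in\R e\}$ is then a polygonal one-dimensional manifold without boundary. It meets each cell in at most one chord, and it passes from cell to cell through facets (Eaves and Scarf, 1976). The algorithm follows this manifold from the ray. The path cannot return to $t>t_0$, and the solutions with $0\le t\le t_0$ form a bounded set. So it reaches $t=0$, where it gives an exact equilibrium. Each passage through a facet is a \textit{pivot} and costs $O(m^3)$ arithmetic operations.

On every cell that the path meets, $\Psi$ has corank at most 1, so $|\dim F-\dim F'|\le1$. A pivot changes one of these two dimensions by 1. Therefore every pivot takes place on the boundary of a square cell. Almost surely, all square cells are nonsingular.

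The event $\|G\|>4\sqrt m$ has probability at most $e^{-2m}$, by the standard tail bound for the norm of a Gaussian matrix. There are at most $2^m$ pivots, so this event contributes at most 1 to their expected number. Off this event, $\|G_0\|\le4\sqrt m$ and $|q|\le4m$, and $t_0\le t_1$ for a nonrandom $t_1=\Lambda^{O(1)}$.

Fix such a $G_0$ and a square cell $C$. By~\eqref{blocks}, the inverse of the linear part of $\Psi$ on $C$ has norm at most $\Lambda^{O(1)}\theta_C$, where
\[
\theta_C:=1+\|A_{FF'}^{-1}\|+\|B_{FF'}^{-1}\|.
\]
So the map $(w,t)\mapsto\Psi_0(w)-te$ on $\partial C\times[0,t_1]$ has Jacobian at most $\Lambda^{O(1)}|J|\,\theta_C$. By change of variables, the conditional expected number of pivots on $\partial C$, counted only when $\|G\|\le4\sqrt m$, is at most
\begin{equation}\label{boundary}
\Lambda^{O(1)}|J|\,\theta_C\int_0^{t_1}\!\int_{\partial_tC}\rho(\Psi_0(w)-te)\,dS(w)\,dt.
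\end{equation}
Here $dS$ is surface measure and $\partial_tC:=\{w\in\partial C:|\Psi_0(w)-te|\le4m\}$. Points of $\partial_tC$ have norm $\Lambda^{O(1)}$.

We replace the surface integral by a volume integral. At each information set, the coordinates of $\pi(w)$ are $(w_i-\lambda)^+$ for a suitable $\lambda$. Choose $w_C\in C$ so that $w_i-\lambda$ equals $1/j$ for each of the $j$ moves allowed there by the face, and $-1$ for the others. Then $|w_C|\le\Lambda^{O(1)}$, and $C$ contains the ball of radius $1/(2m)$ about $w_C$. The map $(w,s)\mapsto w+s(w_C-w)$ takes $\partial C\times[0,1)$ injectively into $C$, with Jacobian at least $(1-s)^m/(2m)$. By~\eqref{geometry}, if $w\in\partial_tC$ and $s$ is at most a suitable fixed negative power of $\Lambda$, this map changes $\rho(\Psi_0(w)-te)$ by a factor of at most 2. Hence
\[
\int_{\partial_tC}\rho(\Psi_0(w)-te)\,dS(w)\le\Lambda^{O(1)}\int_C\rho(\Psi_0(w)-te)\,dw.
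\]

Insert this in~\eqref{boundary}, drop the restriction on $G_0$, and take expectations. Apply Lemma~\ref{lem:count}(d) to the game with bonus $t$. By~\eqref{geometry}, the norms of the inverses in $\theta_C$ are at most $m$ times their norms in the bases of that lemma. So Lemma~\ref{lem:det}(c) gives
\[
E\big[\,|J|\,\theta_C\,\rho(\Psi_0(w)-te)\big]\le(1+100m^2)\,E\big[\,|J|\,\rho(\Psi_0(w)-te)\big].
\]
Summing over the square cells and using Lemma~\ref{lem:count}(c), we find that the expected number of pivots is at most $1+\Lambda^{O(1)}\int_0^{t_1}E[N_t]\,dt$. Theorem~\ref{thm:upper} bounds the integrand, and our last theorem follows.

\begin{theorem}\label{thm:path}
Consider the game~\eqref{model} on any two products of simplices, and let $\Lambda:=m+(\|\bar A\|+\|W\|)/\sigma$. The path-following algorithm almost surely finds an exact Nash equilibrium. For an absolute constant $C_0$, the expected number of pivots is at most $\Lambda^{C_0}m^{33(1+c^2)}$. If $c<1$, it is also at most $\Lambda^{C_0}/(1-c^2)$.
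\end{theorem}

\section{Summary}

A commission on wins affects the equilibria of a zero-sum game only through the ties. When the zero-sum payoffs carry independent normal noise of standard deviation $\sigma$, the number of equilibria is controlled by the ratio $c=\kappa/(2\sigma)$. For small $c$ the equilibrium is unique with high probability, uniformly over all games. The expected number of equilibria is bounded uniformly over all games precisely when $c<1$, and additive $2\times2^n$ games are the worst case within a factor of 3. For each fixed $c$, the expected number of equilibria and the expected number of pivots needed to find one are polynomially bounded. We have not determined $N^*(c)$ exactly; we conjecture that it equals the lower bound in Theorem~\ref{thm:sharp}(a).

\begin{newreferences}

\item Adsul, B., Garg, J., Mehta, R., Sohoni, M., and von Stengel, B. (2021) Fast algorithms for rank-1 bimatrix games. \textit{Oper. Res.} \textbf{69} (2) 613--631.

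\item Anagnostides, I. and Sandholm, T. (2024) Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636.

\item Attias, I., Dagan, Y., Daskalakis, C., Yao, R., and Zampetakis, M. (2025) Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884.

\item Aza\"is, J.-M. and Wschebor, M. (2009) \textit{Level Sets and Extrema of Random Processes and Fields}. Wiley, Hoboken.

\item Berg, J. and Weigt, M. (1999) Entropy and typical properties of Nash equilibria in two-player games. \textit{Europhys. Lett.} \textbf{48} (2) 129--135.

\item Boodaghians, S., Brakensiek, J., Hopkins, S. B., and Rubinstein, A. (2020) Smoothed complexity of 2-player Nash equilibria. arXiv:2007.10857.

\item Chen, X., Deng, X., and Teng, S.-H. (2009) Settling the complexity of computing two-player Nash equilibria. \textit{J. ACM} \textbf{56} (3) Article 14.

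\item Eaves, B. C. and Scarf, H. (1976) The solution of systems of piecewise linear equations. \textit{Math. Oper. Res.} \textbf{1} (1) 1--27.

\item Ethier, S. N. and G\'amez, C. (2013) A game-theoretic analysis of \textit{baccara chemin de fer}. \textit{Games} \textbf{4} (4) 711--737.

\item Ethier, S. N. and Lee, J. (2023) A game-theoretic analysis of \textit{baccara chemin de fer}, II. arXiv:2308.00118.

\item Foster, F. G. (1964) A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Computer J.} \textbf{7} (2) 124--130.

\item Fyodorov, Y. V. and Khoruzhenko, B. A. (2007) On absolute moments of characteristic polynomials of a certain class of complex random matrices. \textit{Comm. Math. Phys.} \textbf{273} (3) 561--599.

\item Fyodorov, Y. V. and Khoruzhenko, B. A. (2016) Nonlinear analogue of the May--Wigner instability transition. \textit{Proc. Natl. Acad. Sci. USA} \textbf{113} (25) 6827--6832.

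\item Govindan, S. and Wilson, R. (2003) A global Newton method to compute Nash equilibria. \textit{J. Econom. Theory} \textbf{110} (1) 65--86.

\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64} (7) 465--469.

\item Lemke, C. E. and Howson, J. T., Jr. (1964) Equilibrium points of bimatrix games. \textit{J. Soc. Indust. Appl. Math.} \textbf{12} (2) 413--423.

\item McLennan, A. and Berg, J. (2005) Asymptotic expected number of Nash equilibria of two-player normal form games. \textit{Games Econom. Behav.} \textbf{51} (2) 264--295.

\item Pr\'ekopa, A. (1973) On logarithmic concave measures and functions. \textit{Acta Sci. Math. (Szeged)} \textbf{34} 335--343.

\item Robinson, S. M. (1992) Normal maps induced by linear transformations. \textit{Math. Oper. Res.} \textbf{17} (3) 691--714.

\item Sankar, A., Spielman, D. A., and Teng, S.-H. (2006) Smoothed analysis of the condition numbers and growth factors of matrices. \textit{SIAM J. Matrix Anal. Appl.} \textbf{28} (2) 446--476.

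\item Shapley, L. S. (1974) A note on the Lemke--Howson algorithm. \textit{Math. Programming Study} \textbf{1} 175--189.

\item Spielman, D. A. and Teng, S.-H. (2004) Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \textit{J. ACM} \textbf{51} (3) 385--463.

\item Taylor, J., Takemura, A., and Adler, R. J. (2005) Validity of the expected Euler characteristic heuristic. \textit{Ann. Probab.} \textbf{33} (4) 1362--1396.

\end{newreferences}

\end{document}
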